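\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\vb}{\mathbf b}
\newcommand{\yav}{y_{\rm av}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Global convergence of the Gauss-Newton method]{Sharp Thresholds for Global
Convergence of the Gauss-Newton Method in Affine Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine when the Gauss-Newton iteration for affine phase
retrieval, run with full steps on one fixed data set, converges to the signal
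$x\in\C^n$ from every initial point. For $m\ge Cn$ complex Gaussian measurements,
two conditions decide the question. The mean intensity of the reference must exceed
$\|x\|^2/2$, and the largest observation must be less than $4/n$ times the sum of all
observations. If both hold with a fixed margin, then every orbit converges, with
linear rate close to $1/2$ and eventually quadratically, although the loss need not
be convex. If either fails with a fixed margin, then the iteration has a spurious
fixed point. For a constant reference $b$, the transition is at
$|b|^2/\|x\|^2=\max\{\frac12,\frac{n\log m}{4m}-1\}$. Discarding the few largest
observations removes the second condition. The resulting method needs only $O(n)$
measurements, and when started at the origin it converges for any fixed positive
ratio of reference to signal.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Affine Phase Retrieval and the Gauss-Newton Method}
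In affine phase retrieval \cite{GSWX}, a signal $x\in\C^n$ is to be found from the
intensities
\[
y_j=|a_j^*x+b_j|^2,\qquad j=1,\dots,m,
\]
where the vectors $a_j\in\C^n$ and the reference $\vb=(b_1,\dots,b_m)^\top\neq0$ are
known. Holography is the standard example. We write $b^2=\|\vb\|^2/m$ for the mean
intensity of the reference, and consider the least-squares model
\begin{equation}\label{model}
\min_{z\in\C^n}\ \frac1{2m}\sum_{j=1}^m\big(|a_j^*z+b_j|^2-y_j\big)^2 .
\end{equation}

Classical phase retrieval is the case $\vb=0$. There the loss has saddle points
\cite{SQW}, and the known guarantees for the Gauss-Newton method start from a spectral
initializer. Gao and Xu \cite{GX} proved quadratic convergence for real signals with
fresh samples at each step. Huang \cite{H} treated complex signals without resampling,
using $m\gtrsim n\log^3n$ Gaussian measurements. Huang and Wang \cite{HW} recently
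obtained local results for coded diffraction patterns.

A strong reference makes (\ref{model}) convex. Gao \cite{Gao} introduced the Newton
and Gauss-Newton iterations for this model. The convergence theorem in \cite{Gao}
starts from $z_0=0$, assumes a constant reference with $b^2\ge50\|x\|^2$, and in the
Gaussian case uses $Cn\log n$ fresh measurements per step. Huang and Xu \cite{HX}
proved strong convexity on all of $\C^n$ when $\frac32\|x\|\le b\lesssim\|x\|$ and
$m\gtrsim n\log n$. They deduced that gradient descent, with step size of order
$1/(n\log m)$, converges linearly from any point in a ball of radius comparable to
$\|x\|$.

\subsection{Targets and Motivations}
Freedom in the choice of the initial point is presented in \cite{Gao} as a main
advantage of the affine problem. The one-step estimate there, however, needs
$b^2\ge25r(1+r)$ at distance $r$ from a unit signal, so no single reference covers all
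initial points. Convexity does not close this gap, because a second-order method with
full steps need not decrease the loss, and it can cycle on a strongly convex function.
This leads to the following question.
\begin{quote}
\emph{For which references, and how many measurements, does the Gauss-Newton iteration
of \cite{Gao} converge to $x$ from every initial point?}
\end{quote}
We allow no damping, line search or resampling. The difficulty is that an arbitrary
point can be aligned with a few of the vectors $a_j$. When $m\ll n^2$, the
Gauss-Newton matrix at such a point is far from its expectation. A leave-one-out
argument as in \cite{H} keeps one trajectory away from these points, but we must
describe the iteration at all of them.

\subsection{Contributions}
Consider Gaussian measurements with $m\ge Cn$, and put
\begin{equation}\label{Gamma}
\beta=\frac{b^2}{\|x\|^2},\qquad \Gamma=\frac{n\max_jy_j}{\sum_jy_j}.
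\end{equation}
In the following summary, each strict inequality is meant with a fixed margin, on
which $C$ depends.
\begin{itemize}
\item If $\beta>1/2$ and $\Gamma<4$, every orbit converges to $x$
(Theorem \ref{main}). This includes the range $1/2<\beta<2$, in which the loss is not
convex.
\item If $\beta<1/2$ or $\Gamma>4$, there is a fixed point other than $x$
(Theorem \ref{sharp}). For a constant reference and fixed $\beta>1/2$, global
convergence therefore begins at $m\sim\frac{n\log n}{4(1+\beta)}$
(Corollary \ref{curve}).
\item If the observations exceeding $\frac1n\sum_jy_j$ are discarded before the first
step, no condition on $\Gamma$ is needed. For $\beta>1/2$, this gives convergence from
every point with the optimal order $m=O(n)$.
\item For the initial point $z_0=0$ used in \cite{Gao}, both convergence statements
hold for every fixed $\beta>0$. Relative accuracy $\varepsilon$ is reached in
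$O(\log n+\log\log(1/\varepsilon))$ steps.
\end{itemize}

\begin{remark}
Several ingredients have precedents. Identity (\ref{id1}) below is a least-squares
form of Heron's rule for square roots, which also underlies Wilson's method for
spectral factorization \cite{W}. Uniform lower bounds for quartic sums appear in
\cite{SQW,HX}. The local analysis in \cite{HW} separates a small set of bad
measurements and bounds their contribution uniformly; we make a similar split, but
compute the effect of the bad set. Liu, Wang and Wu \cite{LWW} showed that local
convexity fails in real phase retrieval when $m=o(n\log n)$. The device of discarding
large intensities is taken from Chen and Cand\`es \cite{CC}.
\end{remark}

\subsection{Notations}
We regard $\C^n$ as a real Euclidean space with inner product $\ip{v,w}=\Re(v^*w)$.
The order $\preceq$ refers to real-linear symmetric operators. For
$S\subset\{1,\dots,m\}$, the matrix $A_S$ has rows $a_j^*$, $j\in S$, and
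$A_S^\dagger=A_S^*(A_SA_S^*)^{-1}$. Terms indexed by an empty set are zero. For a point
$z$ we write
\[
h=z-x,\qquad u_j=a_j^*z+b_j,\qquad s_j=a_j^*x+b_j,\qquad D=\|z\|^2+b^2 .
\]
We also set $\kappa=m/n$, $\yav=\frac1m\sum_jy_j$ and $\nu^2=\|x\|^2+b^2$. The problem
is invariant under a common scaling of $x,z,\vb$, so \emph{outside the statements of
the theorems we assume $\nu=1$}. The following model is used throughout.

\begin{definition}[Gaussian model with a reference]\label{gauss}
The signal $x$ and the reference $\vb\ne0$ are fixed, and
\begin{equation}\label{ref}
\frac1m\sum_{j=1}^m\exp\Big(\frac{|b_j|^2}{4b^2}\Big)\le2 .
\end{equation}
The vectors $a_j$ are independent, with law
$\mathcal N(0,I_n/2)+i\,\mathcal N(0,I_n/2)$.
\end{definition}

Condition (\ref{ref}) holds for the constant references of \cite{Gao}. It holds with
probability tending to one for a reference with i.i.d.\ centered Gaussian entries.

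\subsection{Organization}
Section \ref{sec2} describes the iteration. Section \ref{sec3} approximates it at two
scales and proves convergence. Section \ref{sec4} shows that both thresholds are sharp,
and Section \ref{sec5} lists what remains open. The Appendix proves the probabilistic
lemma on which the analysis rests.

\section{Gauss-Newton Iteration}\label{sec2}

\subsection{The Iteration and Three Identities}
Let $J\subset\{1,\dots,m\}$ index the measurements in use, and let
$f(z)=\frac1{2m}\sum_{j\in J}(|u_j|^2-y_j)^2$. Define
\[
g(z)=\frac1m\sum_{j\in J}(|u_j|^2-y_j)u_ja_j,\qquad
H(z)v=\frac2m\sum_{j\in J}\Re(\bar u_j\,a_j^*v)\,u_ja_j .
\]
Then $\nabla f=2g$ and $\ip{v,H(z)v}=\frac2m\sum_{j\in J}(\Re(\bar u_ja_j^*v))^2$. The
Gauss-Newton map is
\begin{equation}\label{GN}
T(z)=z-H(z)^{-1}g(z).
\end{equation}
When all measurements are used, this is the iteration of \cite{Gao} written in real
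form. From $a_j^*z=u_j-b_j$ and
\[
|u_j|^2-y_j=2\Re(\bar u_ja_j^*h)-|a_j^*h|^2=\Re\big((\bar u_j+\bar s_j)a_j^*h\big)
\]
we obtain
\begin{align}
H(z)\big(2T(z)-z\big)&=p(z):=\frac2m\sum_{j\in J}\big(y_j-\Re(\bar u_jb_j)\big)u_ja_j,
\label{id1}\\
H(z)\big(T(z)-x\big)&=c(z):=\frac1m\sum_{j\in J}|a_j^*h|^2u_ja_j,\label{id2}\\
f(z)&=\big\langle h,H\big(\tfrac{z+x}2\big)h\big\rangle.\label{id3}
\end{align}

\subsection{Expectations}
Let $H_\infty,p_\infty,f_\infty$ be the expectations of $H,p,f$ for
$J=\{1,\dots,m\}$. The law of $a_j$ is invariant under multiplication by $e^{i\theta}$,
and
\[
\E|a_j^*z|^2a_ja_j^*=\|z\|^2I+zz^*,\qquad \E(a_j^*z)^2a_ja_j^\top=2zz^\top .
\]
Expanding the sums, we get
\begin{align}
H_\infty(z)v&=Dv+3\ip{z,v}z-\ip{iz,v}iz,\label{Hinf}\\
p_\infty(z)&=(2\|x\|^2-b^2)z+2(x^*z+b^2)x,\label{pinf}\\
f_\infty(z)&=\Big(\|z\|^2-\frac{\|x\|^2-b^2}2\Big)^2-|x^*z+b^2|^2+\frac34 .\label{finf}
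\end{align}
The operator $H_\infty(z)$ has eigenvalue $b^2$ on $iz$. Its eigenvalues on the
orthogonal complement of $iz$ lie in $[D,4D]$.

\subsection{The Gauss-Newton Method without Re-sampling}
We study two versions of the method, which differ only in the choice of $J$.

\begin{algorithm}[H]
\caption{Gauss-Newton Method for Affine Phase Retrieval}\label{Alg}
\begin{flushleft}
\textbf{Input:} the data $(a_j,b_j,y_j)_{j=1}^m$ and an initial point $z_0$.
\end{flushleft}
\begin{enumerate}
\item[1:] Take $J=\{1,\dots,m\}$ (\emph{plain version}) or
$J=\{j:y_j\le\kappa\yav\}$ (\emph{trimmed version}).
\item[2:] For $k=0,1,2,\dots$, set $z_{k+1}=T(z_k)$.
\end{enumerate}
\end{algorithm}

\section{Convergence Property of the Gauss-Newton Method}\label{sec3}

At each point, we split the measurements into a bulk, which behaves like its
expectation, and a small exceptional set whose vectors are nearly orthogonal. This
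gives two approximations of $T$. The first describes $T$ at the scale of the signal
and produces the constant $1/2$. The second describes $T$ near $x$ and produces the
constant $4$.

\subsection{Bulk and Exceptional Measurements}
For $d=(v,t)\in\C^n\times\C$, put
\[
d[j]=a_j^*v+t\,b_j/b,\qquad
\Lambda(d)=\{j:\ |d[j]|^2>\sqrt\kappa\,\|d\|^2\}.
\]
With $\tilde z=(z,b)$ and $\tilde x=(x,b)$ we have $\tilde z[j]=u_j$ and
$\tilde x[j]=s_j$. Call a set $S$ \emph{small} if $|S|\le m\kappa^{-5/4}$. The next
lemma is proved in the Appendix.

\begin{lemma}[Regularity]\label{reg}
For $0<\delta\le1/8$ there is $C_\delta\ge1/\delta$ such that, if $m\ge C_\delta n$, the
following hold with probability at least $1-C_\delta e^{-n/C_\delta}-C_\delta/m$.
\begin{enumerate}
\item[(R1)] Every union of at most $1/\delta$ sets of the form $\Lambda(d)$ is small.
\item[(R2)] We have $|\yav-1|\le\delta$, and every small set $S$ satisfies
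\begin{gather*}
\|n^{-1}A_SA_S^*-I\|\le\delta,\\
\sum_{j\in S}(|a_j^*x|^2+|b_j|^2)\le\delta n,\qquad
\sum_{j\in S}(|a_j^*x|^4+|b_j|^4)\le\delta m .
\end{gather*}
\item[(R3)] Let $d_1,\dots,d_4\in\C^{n+1}$ be arbitrary, and let $S$ be a small set
containing $\Lambda(d_l)$ for at least two values of $l$. Then
$F_j=\Re(\overline{d_1[j]}d_2[j])\Re(\overline{d_3[j]}d_4[j])$ satisfies
\[
\Big|\frac1m\sum_{j\notin S}F_j-\frac1m\sum_{j=1}^m\E F_j\Big|
\le\delta\prod_{l=1}^4\|d_l\|,
\]
where the expectation is taken with the $d_l$ held fixed.
\end{enumerate}
\end{lemma}

From now on we work on this event, and the arguments are deterministic. Fix
$0<\epsilon<1/4$. Constants $C$ depend only on $\epsilon$. We write $o(1)$ for a
quantity that tends to zero as $\delta\to0$ with $\epsilon$ fixed, uniformly in all other
data, and we take $\delta$ sufficiently small.

In both versions of Algorithm \ref{Alg}, every index outside $\Lambda(\tilde x)$ belongs
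to $J$. So if $S\supset\Lambda(\tilde x)\cup\Lambda(\tilde z)$ is small, we can write
\[
H(z)=H_0+K,\qquad K\succeq0,
\]
where $H_0$ is the sum over $j\notin S$ and $K$ is the sum over $j\in S\cap J$. For
$w\in\C^n$, let $\hat w=(w,0)-D^{-1}\ip{iz,w}\,i\tilde z$. Then
\begin{equation}\label{hat}
\Re(\bar u_j\hat w[j])=\Re(\bar u_ja_j^*w),\qquad
D\|\hat w\|^2=D\|w\|^2-\ip{iz,w}^2\le\ip{w,H_\infty(z)w}.
\end{equation}
Applying (R3) to $(\tilde z,\hat w,\tilde z,\hat w)$ gives
\begin{equation}\label{bulk}
(1-2\delta)H_\infty(z)\preceq H_0\preceq(1+2\delta)H_\infty(z).
\end{equation}
In particular $H(z)\succeq\frac12b^2I$, so $T$ is defined on all of $\C^n$.

By (R2), the projection $A_S^\dagger A_Sx$ of $x$ onto the range of $A_S^*$ has norm
$o(1)$. Since $D=1$ at $z=x$, it follows from (\ref{Hinf}) and (R2) that, for small $S$,
\begin{equation}\label{range}
\|H_\infty(x)w-w\|+\|n^{-1}A_S^*A_Sw-w\|\le o(1)\|w\|
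\qquad\text{for }w\in\operatorname{range}A_S^* .
\end{equation}

\subsection{Two Approximation Lemmas}
In the rest of this section we assume $b^2\ge\epsilon\|x\|^2$, so that
$b^2\ge\epsilon/2$. At the scale of the signal, the exceptional measurements act only
through the auxiliary vector $z'$ in the following definition.

\begin{definition}[Model step]
Let $x$ be a vector in a complex Hilbert space and let $b>0$. Given $z$ and $z_+$, put
$v=2z_+-z$, $D=\|z\|^2+b^2$, $\lambda=2\|x\|^2-b^2-3\ip{z,v}$ and $\mu=\ip{iz,v}$. We
call $z\to z_+$ a model step if there is $z'$ with $\|z'\|^2\le\ip{z,z'}$ such that
\begin{equation}\label{step}
x^*z'=x^*z,\qquad\ip{iz,z'}=0,\qquad Dv=\lambda z'+\mu\,iz+2(x^*z+b^2)x .
\end{equation}
\end{definition}

\begin{lemma}[Large scale]\label{large}
For all $z\in\C^n$,
\begin{equation}\label{far}
\|2T(z)-z\|\le C+o(1)\|z\| .
\end{equation}
For fixed $R$ and all $\|z\|\le R$, there is $z'$ with $\|z'\|^2\le\ip{z,z'}$ such that
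the equations (\ref{step}) hold for $z_+=T(z)$ up to errors $o(1)$, which may depend
on $R$.
\end{lemma}

\begin{proof}
Take $S=\Lambda(\tilde x)\cup\Lambda(\tilde z)$, and put $G=H_\infty(z)+K$ and
$\|w\|_G^2=\ip{w,Gw}$. Let $v=2T(z)-z$ and $v^\circ=G^{-1}p_\infty(z)$. By (\ref{pinf}),
$\|p_\infty\|\le C\sqrt D$ and $|\ip{iz,p_\infty}|\le2b^2\|z\|$. The eigenvalues of
$H_\infty$ then give
\[
\|v^\circ\|_G^2\le\ip{p_\infty,H_\infty^{-1}p_\infty}\le C .
\]

Let $\omega=A_S^\dagger(b_j)_{j\in S}$. Then $a_j^*\omega=b_j$ for $j\in S$, and
$\|\omega\|=o(1)$. Write $p=p_0+p_1-K\omega$, where $p_0$ is the part of the sum
(\ref{id1}) with $j\notin S$ and $p_1=\frac2m\sum_{j\in S\cap J}y_ju_ja_j$. The vector
$e=v+\omega-v^\circ$ satisfies
\[
He=(p_0-p_\infty)+p_1+H_0\omega-(H_0-H_\infty)v^\circ .
\]
We pair each term with $e$. By (\ref{hat}) and by (R3), applied to
$(\tilde x,\tilde x,\tilde z,\hat e)$ and $(\tilde z,(0,b),\tilde z,\hat e)$,
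\[
|\ip{e,p_0-p_\infty}|\le2\delta(1+\sqrt D)\|e\|_G .
\]
The Cauchy-Schwarz inequality, (R2) and (\ref{bulk}) give
\begin{gather*}
|\ip{e,p_1}|\le\Big(\frac2m\sum_{j\in S}y_j^2\Big)^{1/2}\ip{e,Ke}^{1/2}\le o(1)\|e\|_G,\\
|\ip{e,H_0\omega}|\le3\sqrt D\,\|\omega\|\|e\|_G,\qquad
|\ip{e,(H_0-H_\infty)v^\circ}|\le2\delta\|v^\circ\|_G\|e\|_G .
\end{gather*}
Since $\ip{e,He}\ge\frac12\|e\|_G^2$ and $G\succeq b^2I$, we conclude that
\begin{equation}\label{vv}
\|v^\circ\|\le C,\qquad\|v-v^\circ\|\le o(1)(1+\|z\|).
\end{equation}
This proves (\ref{far}).

Now let $\|z\|\le R$. Put $M=D(DI+K)^{-1}$ and $z'=Mz$. As $0\preceq M\preceq I$, we have
$\|z'\|^2\le\ip{z,z'}$. By (\ref{Hinf}) and (\ref{pinf}), the equation
$Gv^\circ=p_\infty$ reads
\[
Dv^\circ=M\big[\lambda^\circ z+\mu^\circ iz+2(x^*z+b^2)x\big],
\]
where $\lambda^\circ,\mu^\circ$ are defined as $\lambda,\mu$ with $v^\circ$ in place of
$v$. The operator $M$ is the identity on $\ker K$. This kernel contains $i(z+\omega)$ and
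all complex multiples of $x-A_S^\dagger A_Sx$. Hence $M$ moves each of $iz$, $x$ and $ix$
by $o(1)$. With (\ref{vv}), this gives the third equation in (\ref{step}) up to $o(1)$.
The other two follow from the symmetry of $M$.
\end{proof}

Near $x$, the exceptional measurements decouple. Each follows a map of the plane,
\[
\phi_\sigma(\zeta)=\frac{|\zeta|^2(\sigma+\zeta)}{1+2|\sigma+\zeta|^2},
\qquad\sigma,\zeta\in\C .
\]
With $t=|\sigma+\zeta|$ we have $|\zeta|\le t+|\sigma|$, and therefore
\begin{equation}\label{ratio}
\frac{|\phi_\sigma(\zeta)|}{|\zeta|}=\frac{|\zeta|\,t}{1+2t^2}
\le\frac{t^2+|\sigma|t}{1+2t^2}\le\frac{1+\sqrt{1+2|\sigma|^2}}4 .
\end{equation}
The right side is less than one exactly when $|\sigma|^2<4$. For $\zeta\in\C^S$, define
$\Phi(\zeta)_j=\phi_{s_j/\sqrt\kappa}(\zeta_j)$ if $j\in S\cap J$, and $\Phi(\zeta)_j=0$ if
$j\in S\setminus J$.

\begin{lemma}[Small scale]\label{smallscale}
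Assume that $y_j\le4\kappa$ for all $j\in J$. Let $z=x+h$ with $\|h\|\le1$, and let $S$ be
any small set containing $\Lambda(\tilde x)$, $\Lambda(\tilde z)$ and $\Lambda((h,0))$. Then
\[
\big\|T(z)-x-\sqrt\kappa\,A_S^\dagger\Phi\big(A_Sh/\sqrt\kappa\big)\big\|
\le\big(o(1)+C\|h\|\big)\|h\| .
\]
\end{lemma}

\begin{proof}
Put $w=\sqrt\kappa A_S^\dagger\Phi(A_Sh/\sqrt\kappa)$. By (\ref{ratio}) and (R2),
$\|w\|\le2\|h\|$. For $j\in S\cap J$,
\[
a_j^*w=\frac{|a_j^*h|^2u_j}{\kappa+2|u_j|^2},\qquad\text{so}\qquad
\big(2\Re(\bar u_ja_j^*w)-|a_j^*h|^2\big)u_j=-\kappa\,a_j^*w .
\]
For $j\in S\setminus J$ we have $a_j^*w=0$. Split $c(z)=c_0+c_1$ into the sums over
$j\notin S$ and $j\in S\cap J$. The last identity says that $Kw-c_1=-n^{-1}A_S^*A_Sw$.
Hence, by (\ref{id2}),
\[
H(z)\big(w-(T(z)-x)\big)=H_0w-n^{-1}A_S^*A_Sw-c_0 .
\]
By (\ref{bulk}) and (\ref{Hinf}), $\|H_0-H_\infty(x)\|\le o(1)+C\|h\|$. By (\ref{range}),
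the first two terms on the right therefore cancel up to $(o(1)+C\|h\|)\|w\|$. Applying
(R3) to $((h,0),(h,0),\tilde z,(v,0))$ for unit vectors $v$ gives $\|c_0\|\le C\|h\|^2$.
Since $H(z)\succeq\frac12b^2I$, the lemma follows.
\end{proof}

\subsection{Convergence of Model Steps}
We have no further control over $z'$. The next lemma shows that no choice of these
vectors can prevent convergence.

\begin{lemma}\label{dyn}
Let $z_0\to z_1\to\cdots$ be a bounded sequence of model steps. If $b^2>\|x\|^2/2$ or
$\ip{x,z_0}\ge0$, then $z_k\to x$.
\end{lemma}

\begin{proof}
Consider one step $z\to z_+$, and put $q=\ip{z,z'}\in[0,\|z\|^2]$. If $x=0$, pairing the
last equation of (\ref{step}) with $iz$ and with $z$ gives $\mu=0$ and
$\lambda=-b^2D/(D+3q)\in[-D,0]$. Then $2Dz_+=Dz+\lambda z'$, and so
$\|z_+\|\le\|z\|/2$.

Let $x\neq0$. In this proof only, rescale so that $\|x\|=1$ and $b^2=\beta$. Write
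\[
\alpha=x^*z=\xi+i\eta,\qquad z=\alpha x+w,\qquad z'=\alpha x+w',\qquad\tau=\ip{w,w'} .
\]
Then $\|w'\|^2\le\tau\le\|w\|^2$, $\ip{iw,w'}=0$ and $q=|\alpha|^2+\tau$. The same two
pairings give $\mu=-2\eta$ and
\begin{equation}\label{lam}
\begin{aligned}
\lambda(D+3q)&=(2-\beta)D-6|\alpha|^2-6\beta\xi,\\
(\lambda+2)(D+3q)&=(4-\beta)D+6\tau-6\beta\xi .
\end{aligned}
\end{equation}
With $N=D+\lambda+2$, the step becomes
\begin{equation}\label{coord}
2D\xi_+=N\xi+2\eta^2+2\beta,\qquad2D\eta_+=(N-2\xi)\eta,
\end{equation}
together with $2Dw_+=Dw+\lambda w'-2i\eta w$. Expanding the square in this last
equation gives
\begin{equation}\label{wplus}
4D^2\|w_+\|^2\le\big(\max\{D^2,(N-2)^2\}+4\eta^2\big)\|w\|^2 .
\end{equation}
Note that $D$ and $N$ are bounded along the sequence.

\medskip\noindent\textbf{Step 1: If $\beta>1/2$, the sequence reaches $\{\xi\ge0\}$.}
Suppose $\xi=-t<0$. By (\ref{coord}), $2D(\xi_+-\xi)\ge2\beta+tD-t(\lambda+2)$. We
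multiply by $D+3q$, and use (\ref{lam}) and $q\ge t^2+\tau$:
\[
2D(D+3q)(\xi_+-\xi)\ge D\big[2\beta+tD+3t^3-4t+\beta t\big]
+3\tau\big[2\beta+tD-2t\big].
\]
Since $D\ge\beta+t^2$, the second bracket is at least $1-\frac32t+t^3>0$, and the first is
at least
\[
2(1+t)\big(\beta-2t(1-t)\big)\ge2\beta-1 .
\]
As $D+3q\le4D$, we get $\xi_+-\xi\ge(2\beta-1)/(8D)$. So $\xi\ge0$ after finitely many
steps. The remaining steps hold for every $\beta>0$.

\medskip\noindent\textbf{Step 2: The set $\{\xi\ge0\}$ is invariant, and $\eta_k\to0$.}
By (\ref{lam}),
\begin{equation}\label{N}
N(D+3q)=D(\|z\|^2+3q+4)+6\tau-6\beta\xi .
\end{equation}
For $\xi\ge0$, the inequalities $\|z\|^2\ge q\ge\xi^2$ and $D\ge\beta+q$ yield
\[
(N-2\xi)(D+3q)\ge4D(\xi-1)^2,\qquad(N-1)(D+3q)\ge\beta(4\xi^2-6\xi+3)>0 .
\]
Thus $N\ge2\xi$ and $N>1$. In particular $\xi_+\ge\beta/D$, so from the next step on,
$\xi_k$ stays in a compact subinterval of $(0,\infty)$. Put $L=N+2\beta/\xi$, which is
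then bounded. By (\ref{coord}),
\[
2D\xi_+\ge L\xi,\qquad\frac{|\eta_+|}{\xi_+}\le\frac NL\cdot\frac{|\eta|}{\xi}.
\]
The factor $N/L$ is bounded away from one, so $\eta_k\to0$.

\medskip\noindent\textbf{Step 3: $w_k\to0$.}
If $\beta\ge2$, then $\lambda\le0$ by (\ref{lam}), and hence $-D<-1<N-2\le D$. Now
(\ref{wplus}) gives $\|w_+\|^2\le(\frac14+\eta^2/D^2)\|w\|^2$, and $w_k\to0$.

If $\beta<2$, then (\ref{lam}) and $D+3q\ge4\xi^2$ give
\[
(L-D)(D+3q)\ge(4-\beta)D-6\beta\xi+8\beta\xi\ge2D,
\]
so $L-D\ge\frac12$. Also $L-|N-2|\ge2\beta/\xi$, because $N>1$. Hence
$\max\{D,|N-2|\}\le\gamma L$ for some $\gamma<1$ independent of $k$. Since $L>1$,
(\ref{wplus}) gives
\[
\frac{\|w_+\|}{\xi_+}\le\sqrt{\gamma^2+4\eta^2}\ \frac{\|w\|}\xi,
\]
and again $w_k\to0$.

\medskip\noindent\textbf{Step 4: $\xi_k\to1$.}
By Steps 2 and 3, (\ref{coord}) and (\ref{N}), we have $\xi_{k+1}-\varphi(\xi_k)\to0$,
where
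\[
\varphi(\xi)=1+\frac{2\xi(\xi-1)^2}{4\xi^2+\beta}.
\]
Since $\varphi\ge1$ on $[0,\infty)$, we have $\liminf\xi_k\ge1$. Since
$\varphi(\xi)-1\le(\xi-1)/2$ on $[1,\infty)$, it follows that $\limsup\xi_k\le1$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{main}
For $0<\epsilon<1/4$ there is $C=C(\epsilon)$ such that, in the model of Definition
\ref{gauss} with $m\ge Cn$, the following holds with probability at least
$1-Ce^{-n/C}-C/m$. Suppose that Algorithm \ref{Alg} is run in the trimmed version, or in
the plain version with $\Gamma\le4-\epsilon$. Suppose also that either
\begin{enumerate}
\item[(a)] $b^2\ge(\frac12+\epsilon)\|x\|^2$ and $z_0\in\C^n$ is arbitrary, or
\item[(b)] $b^2\ge\epsilon\|x\|^2$, $\|z_0\|\le\nu/\epsilon$ and
$\Re(x^*z_0)\ge-\nu^2/C$.
\end{enumerate}
Then, simultaneously for all such $z_0$ and all $k\ge0$,
\begin{align}
\|z_k-x\|&\le C\big(\tfrac12+\epsilon\big)^k\|z_0-x\|,\label{lin}\\
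\|z_{k+1}-x\|&\le\frac C\nu\Big(1+\frac n{\sqrt m}\Big)\|z_k-x\|^2 .\label{quad}
\end{align}
\end{theorem}

\begin{proof}
Write $h_k=z_k-x$. For small $\delta$, the hypotheses and (R2) give
$y_j\le(4-\epsilon/2)\kappa$ for all $j\in J$.

\medskip\noindent\textbf{Step 1: Iterates near $x$.}
Let $|\sigma|^2\le4-\epsilon/2$. The ratio in (\ref{ratio}) is always at most
$\gamma=(1+\sqrt{9-\epsilon})/4<1$. It is at most $(1+\epsilon)/2$ unless
$1\le|\zeta|\le2+2/\epsilon$. An orbit of $\phi_\sigma$ spends at most $C$ steps in this
annulus, so the iterates of $\Phi$ satisfy
\begin{equation}\label{Phik}
\|\Phi^k(\zeta)\|\le C_0\Big(\frac{1+\epsilon}2\Big)^k\|\zeta\|
\end{equation}
with $C_0=C_0(\epsilon)$. Moreover, the derivative of $\phi_\sigma$ is bounded uniformly
for $|\sigma|\le2$, so $\Phi$ is Lipschitz with an absolute constant.

By Lemma \ref{smallscale} and (R2), $\|T(x+h)-x\|\le(\gamma+o(1)+C\|h\|)\|h\|$. Hence
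the error does not increase in the ball $\|h\|\le\rho$, if $\rho$ and $\delta$ are small.
Fix $k_1=k_1(\epsilon)$ with
$4C_0(\frac{1+\epsilon}2)^{k_1}\le(\frac12+\epsilon)^{k_1}$. Given $\|h_0\|\le\rho$, let
\[
S=\Lambda(\tilde x)\cup\bigcup_{k<k_1}\big(\Lambda(\tilde z_k)\cup\Lambda((h_k,0))\big),
\qquad\zeta^{(k)}=A_Sh_k/\sqrt\kappa .
\]
This set is small by (R1). Lemma \ref{smallscale}, with this one set $S$, gives
\[
\|\zeta^{(k+1)}-\Phi(\zeta^{(k)})\|\le(o(1)+C\rho)\sqrt{n/\kappa}\,\|h_0\|
\qquad(k<k_1).
\]
Since $\Phi$ is Lipschitz and $k_1$ is fixed, a bound of the same form holds for
$\|\Phi(\zeta^{(k_1-1)})-\Phi^{k_1}(\zeta^{(0)})\|$. Applying Lemma \ref{smallscale} to
the last step and using (\ref{Phik}), we get
\[
\|h_{k_1}\|\le\Big[2C_0\Big(\frac{1+\epsilon}2\Big)^{k_1}+o(1)+C\rho\Big]\|h_0\|
\le\big(\tfrac12+\epsilon\big)^{k_1}\|h_0\|
\]
for a suitable $\rho=\rho(\epsilon)$ and small $\delta$. Repeating this in blocks of $k_1$
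steps proves (\ref{lin}) when $\|h_0\|\le\rho$.

\medskip\noindent\textbf{Step 2: Iterates far from $x$.}
By (\ref{far}), there is $R=R(\epsilon)\ge1/\epsilon$ such that $T$ maps the ball
$\|z\|\le R$ into itself, and $\|T(z)-x\|\le(\frac12+\epsilon)\|z-x\|$ outside it. Every
orbit therefore enters this ball, and (\ref{lin}) holds until it does.

\medskip\noindent\textbf{Step 3: The intermediate range.}
We claim that there is an integer $l=l(\epsilon)$ with the following property. If
$\delta\le1/l$, $\|z_0\|\le R$, and either $b^2\ge(\frac12+\epsilon)\|x\|^2$ or
$\ip{x,z_0}\ge-1/l$, then $\|h_k\|\le\rho$ for some $k\le l$.

Otherwise, choose a counterexample for each large $l$. Its orbit stays in $\|z\|\le R$.
Let $z_k'$ be the vectors given by Lemma \ref{large}; they also have norm at most $R$. By
Gram-Schmidt, a complex-linear isometry maps the list $x,z_0,z_0',z_1,z_1',\dots$ into
$\ell^2$ so that its $r$-th member lies in the span of the first $r$ coordinate vectors.
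Along a diagonal subsequence, every member of the list converges in norm, and $b$
converges to a positive limit. By Lemma \ref{large}, the limit is a bounded sequence of
model steps. It satisfies one of the two hypotheses of Lemma \ref{dyn}, and yet
$\|z_k-x\|\ge\rho$ for all $k$. This contradiction proves the claim.

Between Steps 2 and 1, an orbit thus takes at most $l$ steps, with errors between $\rho$
and $R+1$. This changes only the constant in (\ref{lin}). We now fix
$\delta=\delta(\epsilon)$ small enough and take $C\ge\max\{l,C_\delta\}$ large enough.
Then (\ref{lin}) holds in both cases.

\medskip\noindent\textbf{Step 4: The quadratic bound.}
Pairing (\ref{id2}) with $h_+=T(z)-x$ and using the Cauchy-Schwarz inequality gives
\[
\tfrac12b^2\|h_+\|^2\le\ip{h_+,H(z)h_+}\le\frac1{2m}\sum_{j=1}^m|a_j^*h|^4 .
\]
Let $S=\Lambda((h,0))$. By (R3), the sum over $j\notin S$ is at most $3m\|h\|^4$. By (R2),
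the sum over $S$ is at most $\|A_Sh\|^4\le4n^2\|h\|^4$. This proves (\ref{quad}).
\end{proof}

\begin{remark}
By (\ref{lin}) and (\ref{quad}), the error falls below $\varepsilon\nu$ after
\[
O\big(\log(2+\|z_0\|/\nu)+\log n+\log\log(1/\varepsilon)\big)
\]
steps. Case (b) covers $z_0=0$. With probability tending to one as $n\to\infty$, it also
covers a point of norm at most $\nu/\epsilon$ with uniformly random direction.
\end{remark}

\begin{remark}
Newton's method cannot have the same threshold. By (\ref{finf}), the second derivative of
$t\mapsto f_\infty(tx)$ at $t=0$ is $2\|x\|^2(b^2-2\|x\|^2)$. For fixed $\beta<2$,
Chebyshev's inequality then shows that, with probability tending to one, the loss
(\ref{model}) has negative curvature at the origin. Its Hessian at $x$ is $2H(x)\succ0$.
So the Hessian is singular somewhere on the segment from $0$ to $x$, and the Newton step
is undefined there.
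\end{remark}

\section{Sharpness of the Thresholds}\label{sec4}

By (\ref{GN}), the fixed points of $T$ are the critical points of $f$. We detect them by
a standard linking argument. First, (\ref{id3}) and (\ref{bulk}) show that for every $z$,
with $S=\Lambda(\tilde x)\cup\Lambda(\tilde x+\tilde z)$,
\begin{equation}\label{fsplit}
f(z)=(1+\theta)f_\infty(z)+\frac1{2m}\sum_{j\in S\cap J}(|u_j|^2-y_j)^2,
\qquad|\theta|\le2\delta .
\end{equation}
Also $f_\infty(z)\ge b^2\|h\|^2$, so $f(z)\ge\frac12b^2\|h\|^2$. These facts hold for every
$b>0$.

\begin{lemma}\label{wind}
Let $\ell:\C^n\to\C$ be continuous and let $\mathcal L$ be a closed curve in $\C^n$ with
$\max_{\mathcal L}f<\inf_{\{\ell=0\}}f$. If $\ell(\mathcal L)$ has nonzero winding number
about $0$, then $f$ has a critical point other than $x$.
\end{lemma}

\begin{proof}
Put $F=\max_{\mathcal L}f$. The function $\ell$ has no zero on $\{f\le F\}$, and in
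particular $\ell(x)\ne0$. Choose $t>0$ so small that $\ell$ maps $\{f\le t\}$ into a disc
not containing $0$. If $x$ were the only critical point, $\|\nabla f\|$ would be bounded
below on the compact set $\{t\le f\le F\}$. The negative gradient flow would then deform
$\mathcal L$ into $\{f\le t\}$ in finite time, within $\{f\le F\}$. This forces the
winding number to be zero.
\end{proof}

\begin{theorem}\label{sharp}
For $0<\epsilon<1/4$ there is $C=C(\epsilon)$ such that, in the model of Definition
\ref{gauss} with $m\ge Cn$, the following holds with probability at least
$1-Ce^{-n/C}-C/m$. The map $T$ has a fixed point other than $x$ if either
\begin{enumerate}
\item[(a)] $b^2\le(\frac12-\epsilon)\|x\|^2$, in either version of Algorithm \ref{Alg}, or
\item[(b)] $\Gamma\ge4+\epsilon$, in the plain version.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Case (a).}
Here $1-3b^2\ge\epsilon$. Let $t=\sqrt{(\|x\|^2-b^2)/2}$, and take
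\[
\ell(z)=x^*z+b^2,\qquad\mathcal L=\{te^{i\vartheta}x/\|x\|:\ 0\le\vartheta\le2\pi\}.
\]
We have $t^2\|x\|^2-b^4=(1-3b^2)/2$, and hence $t\|x\|-b^2\ge\epsilon/4$. So
$\ell(\mathcal L)$ winds once about $0$, and $|\ell|\ge\epsilon/4$ on $\mathcal L$. On
$\mathcal L$ we also have $|u_j|\le|a_j^*x|+|b_j|$, so the last term in (\ref{fsplit}) is
$o(1)$ by (R2). By (\ref{finf}),
\[
\max_{\mathcal L}f\le\frac34-\frac{\epsilon^2}{16}+o(1),\qquad
\inf_{\{\ell=0\}}f\ge\frac34(1-2\delta).
\]
Lemma \ref{wind} applies when $\delta$ is small.

\medskip\noindent\textbf{Case (b).}
By case (a), we may assume $b^2\ge1/5$. Relabel so that $y_1=\max_jy_j$, and write
$s_1=\sqrt\kappa\,\sigma e^{i\vartheta}$ with $\sigma>0$. For small $\delta$ we have
$\sigma\ge2+\epsilon/8$. In particular $1\in\Lambda(\tilde x)$, so (R2) gives
$y_1\le o(1)n$ and $\|a_1\|^2=(1+o(1))n$. Define
\[
U(z)=e^{-i\vartheta}u_1/\sqrt\kappa,\qquad V(U)=2|U-\sigma|^2+(|U|^2-\sigma^2)^2 .
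\]
Take $\ell=U+1$, and let $\mathcal L$ be the circle $|U|=\sigma-1$ in the complex line
$x+\C a_1$. Then $\ell(\mathcal L)$ winds once about $0$.

For a point $z$ with $|U(z)|\le\sigma$, let $w$ be the orthogonal projection of $h$ onto
$\C a_1$. Then
\begin{equation}\label{wnorm}
\|w\|^2=(1+o(1))\frac{\kappa^2}{m}|U-\sigma|^2\le\frac{5y_1}n=o(1).
\end{equation}
We claim that $f_\infty(z)\ge(1-o(1))\|w\|^2$. If $\|h\|\ge3\|w\|$, this follows from
$f_\infty\ge b^2\|h\|^2$. Otherwise, by (\ref{id3}), the positivity of $H_\infty(x)$, and
(\ref{range}),
\begin{align*}
f_\infty(z)&=\ip{h,H_\infty(x)h}+O(\|h\|^3)\\
&\ge2\ip{h,H_\infty(x)w}-\ip{w,H_\infty(x)w}-o(1)\|w\|^2\ge(1-o(1))\|w\|^2 .
\end{align*}
Keeping only the term $j=1$ of the sum in (\ref{fsplit}), and using (\ref{wnorm}), we
obtain
\begin{equation}\label{low}
\frac{2m}{\kappa^2}\inf_{\{\ell=0\}}f\ge V(-1)-o(1)\sigma^4 .
\end{equation}

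On $\mathcal L$ we have $h=w$, so $f_\infty=(1+o(1))\|w\|^2$ by (\ref{range}). By (R2),
$\sum_{j\in S\setminus\{1\}}|a_j^*a_1|^2\le\delta^2n^2$, and hence
$\sum_{j\in S\setminus\{1\}}|a_j^*h|^2\le o(1)y_1$. Since $y_j\le y_1$, it follows that
\[
\sum_{j\in S\setminus\{1\}}(|u_j|^2-y_j)^2
\le\sum_{j\in S\setminus\{1\}}\big(2\sqrt{y_1}\,|a_j^*h|+|a_j^*h|^2\big)^2\le o(1)y_1^2 .
\]
Therefore
\begin{equation}\label{up}
\frac{2m}{\kappa^2}\max_{\mathcal L}f\le V(1-\sigma)+o(1)\sigma^4 .
\end{equation}

Finally, $\frac{d}{dt}V(-t)=-4(t+\sigma)\big(t(\sigma-t)-1\big)$, and
$t(\sigma-t)-1\ge(t-1)(\sigma-1-t)$. Integrating over $[1,\sigma-1]$ gives
\[
V(-1)-V(1-\sigma)\ge\tfrac23\sigma(\sigma-2)^3\ge\sigma^4/C .
\]
For small $\delta$, (\ref{low}) and (\ref{up}) now verify the hypothesis of Lemma
\ref{wind}.
\end{proof}

Both conditions can be checked from the data. The quantity $\Gamma$ is observed, and
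since $\yav$ is close to $\|x\|^2+b^2$, the condition $\beta>1/2$ amounts to $\yav<3b^2$.
For the references of \cite{Gao}, the two conditions combine into one curve.

\begin{corollary}\label{curve}
Let $|b_j|=b$ for all $j$, let $x\ne0$, and let $m\ge C(\epsilon)n$ with
$0<\epsilon<1/4$. The ratio $\beta$ may depend on $n$. Put
\[
\Theta=\max\Big\{\frac32,\ \frac{n\log m}{4m}\Big\}.
\]
As $n\to\infty$, the probability that the plain Gauss-Newton iteration converges to $x$
from every initial point tends to $1$ if $1+\beta\ge(1+\epsilon)\Theta$, and to $0$ if
$1+\beta\le(1-\epsilon)\Theta$.
\end{corollary}

\begin{proof}
The variable $Y=\max_j|a_j^*x|^2/\|x\|^2$ is the maximum of $m$ independent standard
exponentials, so $Y/\log m\to1$ in probability. Since $\|x\|^2=1/(1+\beta)$ and $b\le1$,
\[
\Big|\sqrt{\Gamma\yav}-\sqrt{\frac{Y}{\kappa(1+\beta)}}\Big|\le\kappa^{-1/2}.
\]
Also $\yav\to1$ in probability. Take $C(\epsilon)$ large. With probability tending to one,
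the first hypothesis then gives $\beta\ge\frac12+\epsilon$ and $\Gamma\le4-\epsilon$,
while the second gives $\beta\le\frac12-\epsilon$ or $\Gamma\ge4+\epsilon$. Apply Theorems
\ref{main} and \ref{sharp}.
\end{proof}

\section{Conclusion}\label{sec5}
We have shown that the full-step Gauss-Newton iteration for Gaussian affine phase
retrieval converges from every point up to the thresholds at which the loss acquires a
second critical point. Convexity is not needed. For a fixed ratio $\beta$, the logarithmic
factor in the sample size comes only from the brightest observations, and it disappears
when they are discarded.

Some questions remain open. Beyond the thresholds we exhibit a spurious fixed point, but
we do not know whether the iteration still converges from almost every initial point. The
constant in Theorem \ref{main} comes partly from a compactness argument and is not
explicit. Noisy data and coded diffraction patterns are not treated here.

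\section{Appendix}
We use the inequalities of Bernstein and Hoeffding and the usual bounds for nets; see
\cite[Chapters 2 and 4]{V}. In this section $C$ denotes absolute constants.

\begin{proof}[Proof of Lemma \ref{reg}]
Put $\psi(k)=k\log(em/k)$. This function is increasing on $(0,m]$, and $\psi(k)\ge k$
there.

\medskip\noindent\textbf{Step 1: Submatrices.}
Let $|S|=k$. For a fixed unit vector $v\in\C^S$, the variable $\|A_S^*v\|^2$ is a sum of
$n$ independent standard exponentials. By Bernstein's inequality, it differs from $n$ by
more than $C(\sqrt{nt}+t)$ with probability at most $2e^{-t}$. Take
$t=t_k=7\psi(k)+c\delta^2n$, where $c>0$ is a small absolute constant. There are at most
$e^{\psi(k)}$ sets of size $k$, and the unit sphere of $\C^k$ has a $\frac14$-net with at
most $81^k\le e^{5\psi(k)}$ points. So with probability at least $1-2e^{-c\delta^2n}$,
\begin{equation}\label{sub1}
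\|A_SA_S^*-nI\|\le C\big(\sqrt{nt_{|S|}}+t_{|S|}\big)\qquad\text{for all }S\neq\emptyset .
\end{equation}
Jensen's inequality and (\ref{ref}) give $\sum_{j\in S}|b_j|^2/b^2\le4\psi(|S|)$. Hence
\begin{equation}\label{sub2}
\sum_{j\in S}|d[j]|^2\le C\big(n+\psi(|S|)\big)\|d\|^2
\qquad\text{for all }S\ne\emptyset\text{ and all }d .
\end{equation}

\medskip\noindent\textbf{Step 2: (R1) and (R2).}
If $k=|\Lambda(d)|\geq1$, then (\ref{sub2}) gives $k\sqrt\kappa\le C(n+\psi(k))$. So either
$k\le2Cm\kappa^{-3/2}$ or $k\le em\exp(-\sqrt\kappa/(2C))$. For large $\kappa$, both
imply $k\le\delta m\kappa^{-5/4}$, which proves (R1).

A small set has $\psi(|S|)\le n\kappa^{-1/4}\log(e\kappa^{5/4})$, so the matrix bound in
(R2) follows from (\ref{sub1}). By Chebyshev's inequality and (\ref{ref}), with
probability at least $1-C/(\delta^2m)$,
\[
|\yav-1|\le\delta,\qquad\frac1m\sum_{j=1}^m\big(|a_j^*x|^{12}+|b_j|^{12}\big)\le C .
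\]
By H\"older's inequality, the two sums in (R2) are then at most
$Cm(|S|/m)^{5/6}\le Cn\kappa^{-1/24}$ and $Cm(|S|/m)^{2/3}\le Cm\kappa^{-5/6}$. This
proves (R2) for large $\kappa$.

\medskip\noindent\textbf{Step 3: The truncated sum in (R3).}
We may assume $\|d_l\|=1$ for all $l$. Let $M$ be large. Define $F_j^M$ as $F_j$, with each
$d_l[j]$ replaced by its projection onto the disc of radius $M$. Then $|F_j^M|\le M^4$. By
(\ref{sub2}), the average $\frac1m\sum_jF_j^M$ is $CM^3$-Lipschitz in $(d_1,\dots,d_4)$.
So is its expectation, because $\frac1m\sum_j\E|d[j]|^2=\|d\|^2$. We apply Hoeffding's
inequality on a net with at most $(CM^3/\delta)^{8(n+1)}$ points. If $\kappa$ is large in
terms of $M$ and $\delta$, then outside a further event of probability $2e^{-n}$,
\[
\Big|\frac1m\sum_{j=1}^m(F_j^M-\E F_j^M)\Big|\le\frac\delta4
\]
for all unit vectors $d_l$. Moreover,
\[
\frac1m\sum_{j=1}^m\E|F_j-F_j^M|\le\frac{2}{mM^2}\sum_{j=1}^m\E\max_l|d_l[j]|^6
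\le\frac C{M^2},\qquad
\frac1m\sum_{j\in S}|F_j^M|\le M^4\kappa^{-5/4}.
\]

\medskip\noindent\textbf{Step 4: The remainder in (R3).}
It remains to bound $\frac1m\sum_{j\notin S}|F_j-F_j^M|$. Only the indices in
\[
B=\{j\notin S:\max_l|d_l[j]|>M\}
\]
contribute, and $|B|\le Cm/M^2$ by (\ref{sub2}). Choose two values of $l$ with
$\Lambda(d_l)\subset S$. For $j\in B$, let $X_j$ be the product of the two corresponding
factors $|d_l[j]|$, and let $Y_j$ be the product of the other two. Then
$X_j\le\sqrt\kappa$ and $|F_j-F_j^M|\le2X_jY_j$.

Relabel $B$ so that $X_1\ge X_2\ge\cdots$, and put $L_k=\log(em/k)$. By (\ref{sub2}), both
$\sum_{j\le k}X_j$ and $\sum_{j\le k}Y_j$ are at most $C(n+\sum_{j\le k}L_j)$. Summation by
parts against the decreasing sequence $X_j$ gives
\[
\sum_jX_j^2+\sum_jX_jY_j\le CnX_1+C\sum_jX_jL_j
\le Cn\sqrt\kappa+\sum_jX_j^2+C^2\sum_jL_j^2,
\]
where all sums run over $j\le|B|$. Consequently
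\[
\frac1m\sum_{j\notin S}|F_j-F_j^M|\le C\kappa^{-1/2}+C\int_0^{C/M^2}\log^2(e/t)\,dt .
\]
Choosing first $M$ and then $C_\delta$ large proves (R3).
\end{proof}

\end{document}
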